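# Descent on the Modulus of a Polynomial Takes Θ(n) Line Segments in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalantari's Robust Newton Method (RNM) reduces the modulus of a complex polynomial $p(z)$ by straight steps along directions of descent. We determine, up to a constant factor, how many such steps are needed in the worst case when directions and step-sizes are chosen as well as possible. For every $n$ and every $\varepsilon\in(0,1)$ we construct a polynomial of degree $n$ and a seed $z_0$ for which any polygonal path from $z_0$ that stays in $\{|p|\le |p(z_0)|\}$ needs at least $n-200$ segments to reduce the modulus by the factor $1-\varepsilon$. Conversely, every seed of every polynomial of degree $n$ is joined to a root by $O(n)$ segments along which $|p|$ strictly decreases. The implied constant is absolute, and multiple roots and critical seeds are allowed. The upper bound counts segments, not the arithmetic needed to find them.

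**Keywords:** Complex Polynomial, Newton Method, Line Search, Lower Bound.

## 1 Introduction

Newton's method for a complex polynomial $p(z)$ of degree $n$ moves from $z$ in the direction $-p(z)/p'(z)$, the direction of steepest descent of $|p|$. The idea of reaching a root by descent goes back to d'Alembert and Argand: at any point that is not a root, even a critical point, the modulus decreases along some segment.

Kalantari's Geometric Modulus Principle [3] describes the directions of these segments. His Robust Newton Method [4] selects one, with a step-size small enough that the modulus stays below its current value throughout the step. The iterates are therefore the vertices of a polygonal path in

$$S_0=\{z:|p(z)|\le |p(z_0)|\}.$$

It is shown in [4] that $O(1/\varepsilon^2)$ iterations give $|p|\le\varepsilon$ or $|pp'|\le\varepsilon$. The degree does not appear in this bound. However, its constant depends on the Taylor coefficients of $p$ over $S_0$, and the second alternative allows the method to stop near a critical point.

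How much could be gained from better directions and longer steps? One might hope that a bounded number of well-chosen steps always halves the modulus. On the other hand, critical points can cluster at many scales, so it is not evident that any number of steps depending only on $n$ is enough. In this article we show that the answer has order exactly $n$.

The closest earlier work concerns path-lifting, developed by Smale [11] and by Shub and Smale [10], in which one follows a preimage of a ray. Kim, Martens and Sutherland [5] bound the number of steps of such a method by a sum of logarithms of reciprocal angles to the critical values, plus a conditioning term that is unbounded in fixed degree. We borrow their angular sum and the idea of averaging it. Our main work is to show that, when long segments are allowed, the conditioning term can be replaced by $O(n)$. Roy [9] studies the lengths of steepest descent paths, and Pendyala [8] those of shortest paths in sublevel sets, but length does not control the number of segments. Kneser's method [6] reduces the modulus by a factor depending only on $n$ in one jump, with no condition on the segment joining its ends. We know of no published determination of the number of segments.

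The article is organized as follows. In Section 2 we define descent paths and state the results. In Section 3 we work out two examples, the second of which is the building block for the lower bound. In Section 4 we prove the lower bound. In Section 5 we prove three auxiliary lemmas and then the upper bounds. We close with some remarks.

## 2 Descent Paths

**Definition 1.** Let $p(z_0)\ne0$. A *descent path* is a polygonal path that starts at $z_0$ and stays in $S_0$. It is *monotone* if $|p|$ strictly decreases along it.

**Theorem 1. (Lower Bound Theorem)** *For every $n\ge1$ and $\varepsilon\in(0,1)$ there are a polynomial $p$ of degree $n$ and a seed $z_0$ such that every descent path ending at a point with $|p(z)|\le(1-\varepsilon)|p(z_0)|$ has at least $n-200$ segments.*

**Remark 1.** An RNM orbit traces a descent path: inequality (42) of [4] holds for every step length up to the one RNM takes, and its right side is negative by Lemma 2 there. Theorem 1 thus applies to RNM and to every modification whose steps stay in $S_0$, even one that knows the roots. Replacing $p(z)$ by $cp(Rz)$, we may take $p$ monic with all roots in the unit disc.

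**Theorem 2. (Linear Descent Theorem)** *For every $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. If $p$ has degree $n\ge1$ and $p(z_0)\ne0$, then some monotone descent path with at most $C_\eta n$ segments ends at a root of $p$. Except possibly at its two ends, the path avoids the critical points and makes an angle of at most $\eta$ with the Newton direction.*

Take $\eta=1$. The worst-case number of segments needed to reach a root then lies between $n-200$ and $C_1n$. The same holds for halving the modulus, and it holds whether or not the paths must be monotone.

Theorem 2 follows from a statement about the preimage of a single ray.

**Definition 2.** Let $P$ be a nonconstant polynomial with no critical value in $(0,\infty)$. A *lifted ray* is a continuous map $Z:\mathbb R\to\mathbb C$ with $P(Z(s))=e^s$. It is analytic and tends to a root $Z(-\infty)$ as $s\to-\infty$. An interval $[a,b]$, with $-\infty\le a<b<\infty$, is *$\eta$-admissible* if

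$$P'(z)\neq0\quad\text{and}\quad\big|\operatorname{Arg}\big(P'(z)(Z(b)-Z(a))\big)\big|\le\eta$$

on the chord $[Z(a),Z(b)]$, its initial point excepted when $a=-\infty$. Put

$$\Lambda(P)=\sum_v\log\frac{2\pi}{|\operatorname{Arg}v|},$$

where $v$ runs over the nonzero critical values of $P$.

**Theorem 3. (Inscribed Polygon Theorem)** *Let $P$ and $Z$ be as in Definition 2, with $\deg P=n$, and let $\eta\in(0,1]$. Every interval $[-\infty,b]$ with $b\in\mathbb R$ can be divided into at most $C_\eta(n+\Lambda(P))$ intervals that are $\eta$-admissible.*

## 3 A Quadratic and a Double Bend

**Example 1.** Let $p(z)=z^2-1$ and $\operatorname{Re}z_0\ge0$, with $z_0\ne1$. Along $z=1+t(z_0-1)$, $0<t<1$,

$$t\frac{d}{dt}\log|p(z)|=\operatorname{Re}\frac{2z}{z+1}=\frac{2(|z|^2+\operatorname{Re}z)}{|z+1|^2}>0.$$

So a single monotone segment leads from $z_0$ to a nearest root.

**Example 2.** For $\operatorname{Im}u>0$ put $\theta=\operatorname{Arg}u$ and $\omega=-\operatorname{Arg}(1-u)$. These are the base angles of the triangle $0,1,u$, and $k\theta-2\omega$ is an argument of $u^k(1-u)^2$. The channel

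$$\Omega_k=\{u:\operatorname{Im}u>0,\ \ 0<k\theta-2\omega<21\pi/20\}$$

is pushed sideways as it passes the double root. This forces two turns.

**Lemma 1. (Double Bend)** *If $k\ge200$, a polygonal path in $\Omega_k$ from $|u|=1/100$ to $|u|=100$ has at least three segments.*

**Proof.** Write $u=x+iy$ and $\ell(u)=y-x/20$. On $\Omega_k$ we have $\theta<61\pi/4000$. Hence $\tan\theta<0.048$ and

$$-x/20\le\ell(u)\le-x/500.\tag{1}$$

Let the path run from $a$ to $b$. Since $\omega(a)<\pi/6$ and $\omega(b)>5\pi/6$, it passes through a point $u_1$ with $\omega=\pi/6$, and later through a point $u_2$ with $\omega=5\pi/6$. At these points $x_1=1-\sqrt3\,y_1$ and $x_2=1+\sqrt3\,y_2$, so $0.9<x_1<1<x_2<1.1$. By (1), $\ell(a)>\ell(u_1)$ and $\ell(u_2)>\ell(b)$.

Also $k\theta_1<83\pi/60$ and $k\theta_2>100\pi/60$. Hence $y_2>\tan\theta_2>\frac65\tan\theta_1>\frac65y_1$, and

$$\ell(u_2)-\ell(u_1)>\Big(\frac1{11}-\frac{\sqrt3}{20}\Big)(y_1+y_2)>0.$$

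Thus $\ell$ falls, rises and falls again, while it is monotone on each segment. $\square$

## 4 Proof of Lower Bound Theorem

We chain copies of Example 2 at widely separated scales. The theorem is trivial for $n\le201$. Otherwise write $n=k_1+2m$ with $k_1\in\{200,201\}$, and put $k_j=k_1+2(j-1)$ and $\alpha=\pi/30$. For large $L$ define

$$\zeta_1=L,\qquad \zeta_{j+1}=Le^{2\pi i/k_{j+1}}\zeta_j,\qquad P(z)=e^{-i\alpha}z^{k_1}\prod_{j=1}^m(1-z/\zeta_j)^2.$$

Below, $o(1)$ refers to $L\to\infty$ with $n$ fixed, uniformly in $z$.

Divide the punctured disc $D=\{0<|z|\le L^{m+1/2}\}$ into zones $D_j=\{L^{-1/2}\le|z/\zeta_j|\le L^{1/2}\}$, with $D_1$ extended inward to the puncture. In $D_j$, with $u=z/\zeta_j$,

$$P(z)=A_ju^{k_j}(1-u)^2(1+o(1)),\qquad A_j=e^{-i\alpha}\zeta_j^{k_j}\prod_{l<j}\zeta_l^{-2}.$$

Since $A_{j+1}/A_j=L^{k_{j+1}}$, every $A_j$ has argument $-\alpha$. On the half $\operatorname{Im}u>0$ of $D_j$ we therefore have a continuous branch of $\arg P$,

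$$\Psi_j=k_j\theta-2\omega-\alpha+o(1).$$

Let $V_j=\{0<\Psi_j<\pi\}$. For large $L$, points of $V_j$ satisfy $u\in\Omega_{k_j}$ and $\theta>\alpha/(2k_j)$. They cannot accumulate in $D_j$ on the line $\operatorname{Im}u=0$. Hence $V_j$ is both open and closed in $D_j\cap\{\operatorname{Im}P>0\}$.

Next consider the circle $D_j\cap D_{j+1}$. There $\theta'=\theta-2\pi/k_{j+1}$ is an argument of $z/\zeta_{j+1}$. The angle $\omega$ equals $\pi-\theta+o(1)$ in the coordinate of $D_j$, and $o(1)$ in that of $D_{j+1}$. Both $\Psi_j$ and $\Psi_{j+1}$ thus have the form $k_{j+1}\theta'-\alpha+o(1)$. A point of the circle in $V_j$ or $V_{j+1}$ has $0<\theta'<2\pi/k_{j+1}$, so both branches are defined at it. They differ by $o(1)$ and hence coincide.

So $V_j$ and $V_{j+1}$ agree on the circle. It follows that $V=\bigcup V_j$ is open and closed in $D\cap\{\operatorname{Im}P>0\}$.

Take $z_0=e^{i\pi/(2k_1)}\in V_1$ and $p=1+i\tau P$, with $\tau>0$. Then

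$$|p|^2=1-2\tau\operatorname{Im}P+\tau^2|P|^2.$$

For small $\tau$ we have $|p(z_0)|<1$, and $|p|>1-\varepsilon$ on $\overline D$. The first inequality gives $S_0\subset\{\operatorname{Im}P>0\}$. The second shows that a path as in the theorem must leave $D$. Until it does so, it stays in $V$.

For each $j$ the path therefore contains a subpath in $V_j$ that crosses, and stays within, the annulus $1/100\le|z/\zeta_j|\le100$. By Lemma 1 this subpath has at least two interior vertices. The annuli are disjoint, so the path has at least $2m+1\ge n-200$ segments. $\square$

## 5 Proof of Upper Bound Theorems

Let $P$ and $Z$ be as in Definition 2, translated so that $Z(-\infty)=0$. Constants $C$, and those implied by $O(\cdot)$, are absolute and may change from line to line.

We use two classical facts of Koebe and Bieberbach [2, Chapter 2]. If $f$ is univalent on the disc $D(a,r)$, then its image contains $D(f(a),r|f'(a)|/4)$, and $|f''(a)/f'(a)|\le4/r$.

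Put

$$\kappa=\operatorname{Im}(Z''/Z'),\qquad \delta(s)=\min\big(1,\ \min_v|s-\operatorname{Log}v|\big),$$

with $v$ as in Definition 2. Thus $\kappa$ is the rate at which the tangent turns. The function $Z$ extends analytically to $D(s,\delta(s))$, and is univalent there because $P\circ Z=\exp$. In particular $|Z''/Z'|\le4/\delta$ on $\mathbb R$.

**Lemma 2. (Auxiliary Lemma for Testing a Chord)** *There is $c=c(\eta)\in(0,1/20)$ such that a bounded interval $I=[a,b]$ is $\eta$-admissible whenever*

$$\int_I|Z''/Z'|\,ds\le c,\qquad \int_I|\kappa(s)|\min(s-a,b-s)\,ds\le c\min_I\delta .$$

**Proof.** By the first condition, $\log Z'$ varies by at most $c$ on $I$. So the angle $\phi(s)$ from the chord to $Z'(s)$ satisfies $|\phi|\le c$. The arc is a graph $y=f(x)$ over the chord, where $f$ vanishes at the ends $x_a,x_b$, $f'=\tan\phi$, and $d\phi/ds=\kappa$. The Green's function of an interval gives, for every $s\in I$,

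$$\max|f|\le\int\min(x-x_a,x_b-x)\,|f''(x)|\,dx<2c\,\delta(s)|Z'(s)|.$$

Each point $z$ of the chord is the projection of some $Z(s)$. By Koebe's theorem, $z=Z(\sigma)$ for a complex $\sigma$ with $|\sigma-s|<8c\,\delta(s)$. Since $|Z''/Z'|\le8/\delta(s)$ on $D(s,\delta(s)/2)$, the nonzero number

$$P'(z)Z'(s)=e^\sigma Z'(s)/Z'(\sigma)$$

has argument $O(c)$. Taking $c$ small proves the lemma. $\square$

We now pass to the coordinate $\xi=\log z$ on the cylinder $\mathbb C/2\pi i\mathbb Z$, and refer to $\xi(s)=\log Z(s)$ as *the curve*. Let $k_0\geq1$ be the multiplicity of the root $0$. Let $\zeta_j$ be the other roots, repeated according to multiplicity. Define

$$Q(\xi)=\frac{d}{d\xi}\log P(e^\xi)=k_0+\sum_j\frac1{1-\zeta_je^{-\xi}},\qquad \mu(x)=\sum_je^{-|x-\log|\zeta_j||}.$$

Then $\int\mu\le2n$ and $\mu(x')\le e^{|x-x'|}\mu(x)$. Along the curve,

$$\frac{d\xi}{ds}=\frac1Q,\qquad \frac{Z''}{Z'}=\frac1Q-\frac{Q'}{Q^2}.\tag{2}$$

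Fix a point $\xi_0$ with $\mu(\operatorname{Re}\xi_0)>0$, and regard the disc of radius $3/2$ about it as planar. Let $\xi_j$ be a logarithm of $\zeta_j$ nearest to $\xi_0$. Call $j$ *near* if $|\xi_j-\xi_0|\le2$. On this disc, a near term of $Q$ equals $1/(\xi-\xi_j)+O(1)$. Any other term differs from a constant, $0$ or $1$, by $O(e^{-|\operatorname{Re}(\xi_j-\xi_0)|})$.

Put $m=\lceil C\mu(\operatorname{Re}\xi_0)\rceil$ with $C$ large enough. Then there are at most $m$ near indices. Using Cauchy's estimate, we have on $D(\xi_0,1)$

$$Q(\xi)=k+\sum_{j\text{ near}}\frac1{\xi-\xi_j}+E(\xi),\qquad |E|\le m,\quad|E'|\le m,\tag{3}$$

where $k$ is a positive integer.

Let $B$ be the closed disc of radius $1/64$ about $\xi_0$. Assume that the compact set $T=\{s:\xi(s)\in B\}$ is nonempty. For $s\in T$ write $\xi=\xi(s)$, and let $R_j=|\xi-\xi_j|<3$ for near $j$. To account for $E$, add $m$ *dummy* indices with $R_j=1$. In the next two lemmas, indices run over the near and dummy ones.

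A *scale* is one of the numbers $r=1,\frac12,\frac14,\dots$. For each scale define the following quantities, which depend on $s$:

$$N(r)=\#\{j:R_j<r\},\qquad M(r)=\sum_j\min(1,r^2/R_j^2),$$

$$G(r)=Q(\xi)-\sum_{R_j<r}\frac1{\xi-\xi_j},\qquad \nu(r)=r|G(r)|.$$

Note that

$$N(r)\le M(r)\le2m,\qquad |G(r)-k|\le2m/r.\tag{4}$$

**Lemma 3. (Auxiliary Lemma for the Curve in a Disc)** *There is an absolute constant $\gamma>0$ such that the following hold for every $s\in T$ and every scale $r$.*

*(a) The times at which the curve lies in $\overline D(\xi,r/32)$ are contained in an interval of length $C(\nu(r)+M(r))$.*

*(b) If $M(r)\le\gamma\nu(r)$, every point $\xi'$ of the curve in that disc satisfies $|\operatorname{Im}(G(r)(\xi'-\xi))|\le CM(r)$.*

**Proof.** We omit the argument $r$. For $|\xi'-\xi|\le r/2$, (3) gives

$$\Big|Q(\xi')-G-\sum_{R_j<r}\frac1{\xi'-\xi_j}\Big|\le\frac Mr.$$

Integrating, we obtain a constant $A$ and an analytic function $h$, with $|h|\le M$, such that

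$$P(e^{\xi'})=\exp\big(A+G\cdot(\xi'-\xi)+h(\xi')\big)\prod_{R_j<r}\frac{\xi'-\xi_j}{r}.\tag{5}$$

The product has modulus at most $e^{M}$. By averaging, each of the intervals $[r/32,r/16]$ and $[r/4,r/2]$ contains a number $t$ with $\sum_{R_j<r}\log(|t-R_j|/r)\ge-CM$. Call the two resulting circles $|\xi'-\xi|=t$ the inner and outer circle. On both of them,

$$\log|P(e^{\xi'})|=\operatorname{Re}A+\operatorname{Re}\big(G\cdot(\xi'-\xi)\big)+O(M).\tag{6}$$

Suppose $\xi(s')\in\overline D(\xi,r/32)$. Since $s'=\log|P(Z(s'))|$, formula (5) bounds $s'$ from above. The curve comes from $\operatorname{Re}\xi=-\infty$, so it met the inner circle at or before time $s'$. Hence (6) bounds $s'$ from below. Together these give

$$|s'-\operatorname{Re}A|\le\nu/16+CM,\tag{7}$$

which proves (a).

For (b), we first show that $\operatorname{Im}(G\xi')$ oscillates by at most $CM$ on any subarc of the curve contained in $\overline D(\xi,r/2)$. We may assume the oscillation is positive. Let $J$ be the part of the subarc between a minimum and a maximum of this function. The arc $J$ is simple, since $|P|$ increases along it.

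Extend $J$ by two long segments that leave the strip between the two extreme levels at right angles, and join their ends by an arc of a large circle. The result is a Jordan curve, whose winding numbers are $0$ or $\pm1$. Seen from a point inside the circle, each segment subtends at most $\pi$ and the circular arc at most $2\pi$. Therefore $\arg(\xi'-\xi_j)$ has net change at most $6\pi$ in modulus along $J$. By continuity this also holds when $\xi_j$ lies on an added segment. As $\arg P$ is constant on $J$, the claim follows from (5).

It remains to show that the subarc from $\xi$ to the point $\xi'$ of (b) stays in $\overline D(\xi,r/2)$. If not, follow it from $\xi$ until it first meets the outer circle, at $\xi''=\xi(s'')$. By the claim, $|\operatorname{Im}(G\cdot(\xi''-\xi))|\le CM$. Then (6) gives $|s''-\operatorname{Re}A|\ge\nu/4-CM$. But $s''$ lies between two times satisfying (7). This is impossible if $\gamma$ is small. $\square$

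Decrease $\gamma$, if necessary, so that $1-2\gamma\ge2^{-1/8}$. The next lemma is the main step. Its bound depends on the local count $m$ and not on $k$, which may be as large as $n$.

**Lemma 4. (Auxiliary Lemma for Counting Bends)** *There is a set $\Sigma_B\subset\mathbb R$ of at most $Cm$ points such that, with $\Delta(s)=\operatorname{dist}(s,\Sigma_B)$,*

$$\int_{T\cap\{\Delta\ge1\}}\big(|Z''/Z'|+|\kappa|\,\Delta\big)\,ds\le Cm.$$

**Proof.** By (4) and Lemma 3(a) with $r=1$,

$$\operatorname{diam}T\le C(k+m).\tag{8}$$

Call a scale *light* at time $s$ if $M(r)\le\gamma\nu(r)$. By (4), there is an absolute constant $K$ such that all scales $r\ge2^{-7}$ are light when $k>Km$. If $k\le Km$, take for $\Sigma_B$ the integers within distance $1$ of $T$. By (8) there are at most $Cm$ of them, and the domain of integration is empty. So assume $k>Km$.

At a light scale we have $|G(r/2)-G(r)|\le2N(r)/r\le2\gamma|G(r)|$. Hence

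$$|G(r)|\le2^{1/8}|G(r/2)|,\qquad \nu(r)\le3\nu(r/2).\tag{9}$$

Call $s\in T$ *light* if every scale is light at $s$, and *heavy* otherwise.

*Step 1: heavy times.* At a heavy time, let $r\le2^{-8}$ be the largest scale that is not light. By (9), $M(2r)\le3\gamma\nu(r)<3M(r)$. Since $M(r)\le N(2r)+M(2r)/4$, we get $M(r)<4N(2r)$. Applying (9) seven times gives

$$\nu(128r)+M(128r)\le C\nu(r)\le CN(2r).$$

By Lemma 3(a), the times spent in $\overline D(\xi,4r)$ lie in an interval of length $CN(2r)$.

From the discs $D(\xi,2r)$ of all heavy times, repeatedly select a largest one that is disjoint from those already selected. Each contains a point $\xi_j$. So at most $m$ are selected, and their counts $N(2r)$ sum to at most $m$. The doubles of the selected discs contain the points $\xi(s)$ of all heavy times.

The heavy times therefore lie in at most $m$ intervals of total length at most $Cm$. Put into $\Sigma_B$ all integers within distance $1$ of these intervals. Every $s\in T$ with $\Delta(s)\ge1$ is now light.

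*Step 2: the remaining points of $\Sigma_B$.* For near $j$, let $d_j=\min_{s\in T}|\xi(s)-\xi_j|$, attained at $s_j\in T$. For dummy $j$, let $d_j=0$ and choose any $s_j\in T$. The function

$$H(s)=\sum_j(1+|s-s_j|)^{-4/3}$$

has integral at most $12m$. Add to $\Sigma_B$ all the $s_j$, and at most $12m$ further points so that $H$ has integral at most $1$ over each complementary interval. For $|t-s|<\Delta(s)$ we have $H(t)\ge2^{-4/3}H(s)$. Consequently

$$H\Delta\le2.\tag{10}$$

*Step 3: estimates at a light time.* Write $Q=Q(\xi)$ and $w_j=R_j|Q|$. Let $r_0$ be the largest scale not exceeding $\min_jR_j$. Then $G(r_0)=Q$ and $M(r_0)\ge1/4$, so $r_0|Q|\ge1$. In particular $w_j\ge1$.

Let $\rho_j$ be the smallest scale that is at least $64R_j$, or $1$ if there is none. Then

$$R_j/3\le\rho_j\le128R_j,\qquad \rho_j\ge r_0,\qquad |\xi(s_j)-\xi|\le\rho_j/32.$$

Put $\nu_j=\nu(\rho_j)$. Lightness gives $\nu_j\ge M(r_0)/\gamma\ge1$. By Lemma 3(a) and (9),

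$$1+|s-s_j|\le C\nu_j,\qquad \nu_j\le\rho_j|Q|\,(\rho_j/r_0)^{1/8}.\tag{11}$$

Since $1/r_0\le|Q|$, we have $\nu_j\le Cw_j^{9/8}$. Hence

$$\sum_jw_j^{-2}\le\sum_jw_j^{-3/2}\le CH.\tag{12}$$

Applying (11) to an index with the smallest $R_j$ gives $\Delta\le Cr_0|Q|$. For every $j$, (11) also gives $\nu_j\le\rho_j^2|Q|/r_0$. Therefore

$$\Delta/w_j^2\le C/\nu_j.\tag{13}$$

For near $j$ put $W_j=(\xi-\xi_j)Q$, so that $|W_j|=w_j$. By (2) and (3),

$$\frac{Z''}{Z'}=\frac1Q+\sum_{j\text{ near}}W_j^{-2}-\frac{E'}{Q^2}.\tag{14}$$

A root close to the tangent line contributes little to the imaginary part of (14). To use this, split $\xi-\xi_j$ at $\xi(s_j)$ and apply Lemma 3(b) at scale $\rho_j$:

$$|\operatorname{Im}W_j|\le d_j|Q|+CM(\rho_j)+\sum_{R_l<\rho_j}\frac{\rho_j}{R_l}\le d_j|Q|+C\sum_l\Big(\frac{w_j}{w_l}\Big)^{3/2}.$$

We also have $|\operatorname{Im}(W_j^{-2})|\le2|\operatorname{Im}W_j|/w_j^3$ and $|\operatorname{Im}Q|\le|Q-k|\le\sum_j1/R_j$. Inserting these bounds into (14), with the dummy indices covering $E'$, we get

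$$|\kappa|\le C\sum_j\frac{d_j/R_j+R_j}{w_j^2}+C\Big(\sum_jw_j^{-3/2}\Big)^2.$$

By (10), (12) and (13),

$$|\kappa|\Delta\le C\sum_j\frac{d_j/\rho_j+\rho_j}{\nu_j}+CH.\tag{15}$$

Finally, either $1/|Q|\le2/k$, or $|Q|\le|Q-k|\le\sum_j1/R_j$. In the second case $1/|Q|\le3\sum_jw_j^{-2}$. Thus (12) and (14) give

$$|Z''/Z'|\le2/k+CH.\tag{16}$$

*Step 4: integration.* By (8), the right side of (16) has integral at most $Cm$ over $T$.

For (15), fix $j$ and a scale $\rho$, and let $T_{j,\rho}$ be the set of light times with $\rho_j=\rho$. Any two of the corresponding points $\xi(s)$ are within $\rho/32$ of each other. By Lemma 3(a), $\operatorname{diam}T_{j,\rho}\le C\nu_j(s)$ for every $s\in T_{j,\rho}$. Hence

$$\int_{T_{j,\rho}}\frac{ds}{\nu_j}\le C.$$

Only scales with $d_j/3\le\rho\le1$ occur, and over these $\sum_\rho(d_j/\rho+\rho)\le8$. Each index therefore contributes at most $C$ to the integral of (15). This proves the lemma. $\square$

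### 5.1 Proof of Theorem 3

Fix a small $\mu_0>0$, depending only on $\eta$. Call a component of $\{x:\mu(x)<\mu_0\}$ a *gap*. A gap contains none of the numbers $\log|\zeta_j|$, and $\mu$ is convex on each interval that avoids them. So there are at most $n$ gaps.

When $\log|z|$ is within distance $1$ of a given gap, the product formula for $P$ gives

$$P(z)=Az^ke^{O(\mu_0)},\qquad zP'(z)/P(z)=k+O(\mu_0),\tag{17}$$

where $A\ne0$ and $k\ge1$ depend on the gap. By (2), $\log|Z|$ is strictly increasing there. So the times at which $\log|Z|$ lies in the gap form a single interval. On that interval, (17) confines $Z$ to a sector of opening $O(\mu_0/k)$.

A chord of this arc lies in the same sector, and (17) holds along it. Hence $\arg P'$ is constant up to $O(\mu_0)$ on the arc and the chord together. Since $P'(Z)Z'>0$ and the chord is the integral of $Z'$, the corresponding time interval is $\eta$-admissible when $\mu_0$ is small. This includes chords starting at $Z(-\infty)=0$. Each gap thus costs at most one interval.

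Cover the remaining set $\{\xi:\mu(\operatorname{Re}\xi)\ge\mu_0\}$ by closed discs $B$ of radius $1/64$, centered at a maximal $1/64$-separated subset of it. The values of $\mu$ at the centers sum to at most $C\int\mu\le Cn$, and each is at least $\mu_0$. So the numbers $m$ attached to these discs sum to at most $C_\eta n$.

Let $\Sigma$ consist of the sets $\Sigma_B$ for the discs that meet the curve, together with the numbers $\log|v|$ for the nonzero critical values $v$. Then $|\Sigma|\le C_\eta n$. Now put $\Delta=\operatorname{dist}(\cdot,\Sigma)$. Cut the time axis at $b$, at the ends of the gap intervals, and, outside the gap intervals, at the boundary points of $\{\Delta\le1\}$. This makes at most $C_\eta n$ pieces. Those outside the gaps are of two kinds.

*Pieces with $\Delta\ge1$.* Here $\delta=1$. By Lemma 4, the integral of $|Z''/Z'|+|\kappa|\Delta$ over all these pieces is at most $C_\eta n$. Subdivide them into at most $C_\eta n$ intervals, each carrying integral at most the constant $c$ of Lemma 2. Such an interval contains no point of $\Sigma$, so the distance from $s$ to its nearer end is at most $\Delta(s)$. Lemma 2 applies.

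*Pieces with $\Delta\le1$.* We have

$$\int_{\{\Delta\le1\}}\frac{ds}{\delta}\le2|\Sigma|+\sum_v\int_{-1}^1\frac{dt}{\sqrt{t^2+(\operatorname{Arg}v)^2}}\le C_\eta n+C\Lambda(P).$$

Subdivide these pieces into at most $C_\eta(n+\Lambda(P))$ intervals $I$ with $\int_Ids/\delta\le c/4$. Then $\int_I|Z''/Z'|\le c$. Since $\delta$ is $1$-Lipschitz, also $|I|\le\min_I\delta$. Lemma 2 applies again, and the proof is complete. $\square$

### 5.2 Proof of Theorem 2

Normalize $p(z_0)=1$. For $\alpha,\beta\in(\eta/8,\eta/4)$ put

$$P_1=e^{i\alpha}(1-p),\qquad P_2=e^{-i\beta}p.$$

There are at most $n-1$ critical values, and the logarithm is integrable. By averaging, we can choose $\alpha$ and $\beta$ so that $\Lambda(P_1)$ and $\Lambda(P_2)$ are at most $Cn/\eta$. In particular, neither polynomial has a positive critical value.

The rays $1-te^{-i\alpha}$ and $te^{i\beta}$, $t>0$, meet at a point $w_*$. Follow a lifted ray of $P_1$ from its root $z_0$ to a point $z_*$ with $p(z_*)=w_*$. Then follow the lifted ray of $P_2$ through $z_*$ backward to a root of $p$. Apply Theorem 3, with angle $\eta/4$, to both arcs. This gives a polygonal path from $z_0$ to a root with at most $C_\eta n$ segments.

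Let $w(t)$ be the value of $p$ along this path. On both parts, admissibility gives $|\operatorname{Arg}(-w'(t))|\le\eta/2$, except possibly at the two ends. Since $w$ ends at $0$, it is the integral of $-w'$ over the rest of the path. Hence $w\ne0$ and $|\operatorname{Arg}w|\le\eta/2$ before the end.

The angle between $w'$ and $-w$ is therefore at most $\eta$. This is also the angle between the path and $-p/p'$. As $\eta<\pi/2$, the modulus strictly decreases. $\square$

## Concluding Remarks

Theorems 1 and 2 show how far modulus reduction along segments can be improved. No choice of directions and step-sizes that keeps the steps in $S_0$ can guarantee a fixed relative reduction in fewer than $n-200$ iterations. On the other hand, $O(n)$ steps in nearly the Newton direction always reach a root, however the roots and critical points cluster.

The polynomials in Theorem 1 have widely separated scales, so the theorem says nothing about typical inputs. It also does not restrict methods whose steps cross the complement of $S_0$. Two questions remain open: the best constant in the linear bound, and whether an explicit rule based on the Taylor coefficients at the current iterate, as in RNM, can halve the modulus with $O(n)$ descent segments. Our proof selects its vertices using global information about the polynomial.

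The choice of circles in Lemma 3 and the selection of discs in Lemma 4 adapt Cartan's minimum modulus argument [7] and the stopping-time decomposition of Calderón and Zygmund [1].
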